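# Condensation of Gaussian random fields onto the diameters of a large convex domain

Claude

*Autonomous unpublished manuscript*

## Introduction

Amplification by a random field is often governed by the rare realizations in which a quadratic functional of the field is large. In a fixed domain these realizations are well understood. Mounaix and Divol [1] and Mounaix and Collet [2] showed that a Gaussian field with a large $L^2$-norm concentrates onto the top eigenspace of its covariance. Sharma [3] and Mounaix [4] extended this to general quadratic forms, and found the shape of a Gaussian flow with a large helicity at one point.

These arguments use a spectral gap, which closes as the domain grows. Mounaix, Majumdar and Banerjee [5] treated a scalar field on a large torus, with spectrum peaked at $k=0$. They found that concentration can turn into Bose-Einstein condensation at a finite density, as in the spherical model. They asked whether this also happens for a Gaussian flow with a large helicity averaged over a large region. The report [3] ends by pointing to the same connection, and to the energy spectrum of the conditioned flow.

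We answer the question of [5] for convex regions and for a class of isotropic spectra that contains all smooth log-concave ones. The difficulty is that the helical modes which are easiest to excite fill a sphere $|k|=k_*$. In a region of size $L$, about $L^2$ eigenvalues then lie within $O(L^{-2})$ of the top. We show that each chord of the region behaves as a one-dimensional Dirichlet problem, with the following consequences.

* There is no condensation at any fixed helicity density. The transition occurs at total helicity $\theta_cL^4$.
* The constant $\theta_c$ is an explicit integral over chords. It is finite for convex polyhedra and nonspherical ellipsoids, and infinite for the ball.
* The excess helicity collapses onto the diameters of the region, with a $\cos^2$ profile along them.
* In a box, a bounded number of eigenmodes carries the whole excess.

The same results are proved for a class of quadratic forms in every dimension $d\ge2$.

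The extreme eigenvalues of truncated convolution operators are classical when the symbol peaks at a point [6, 7]. We know of no earlier version of our eigenvalue law for a symbol that peaks on a sphere, although the strong fluctuations caused by such a sphere have been familiar since Brazovskii [8]. For the free Bose gas, the type of condensation can depend on the shape of the container, but the critical density does not [9]. Two of our tools are borrowed. Galkowski, Spence and Wunsch [10] used defect measures to reduce a sharp Helmholtz estimate to an inequality on the longest ray. Counting the modes between two apertures by a Hilbert-Schmidt norm is an idea from optics [11].

Section 1 gives the definitions and three propositions. Sections 2 and 3 apply them to a scalar field and to helicity. The proofs are in Appendices A to C, and the calculations for the applications are in Appendix D.

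## Abstract

We condition a homogeneous Gaussian field on $\mathbb R^d$, $d\ge2$, on a large value of a local quadratic form integrated over a dilated convex domain $L\Omega$. The form is a difference of two squares. We assume that the symbol of the first has a nondegenerate radial maximum on a sphere, and that the second vanishes on the maximizing modes. We determine the distribution of the top eigenvalues and the limiting intensity of the field in position and wave vector. When an explicit chord integral $\theta_c$ is finite, a condensate appears at the level $\theta_cL^{d+1}$, and it is supported on the diameters of $\Omega$. For polytopes with a diameter through the interior, it occupies a bounded number of modes. The results apply to the total helicity of isotropic incompressible Gaussian flows with, for example, a smooth log-concave spectral density.

## 1 Definitions and propositions

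### 1.1 Real Gaussian vector field

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with diameter $D$. Let $W$ be a real white noise on $\mathbb R^d$ with $N$ components. Let $A(k)$ and $B(k)$ be Hermitian $N\times N$ matrices, bounded and square integrable in $k$, with $A(-k)=\overline{A(k)}$ and $B(-k)=\overline{B(k)}$. Define
$$\varphi=A(-i\nabla)W,\qquad \psi=B(-i\nabla)W,\qquad \mathcal Q=\int_{L\Omega}\big(|\varphi|^2-|\psi|^2\big)\,dx .$$
The fields live on all of $\mathbb R^d$, and no boundary condition is imposed. Writing $k=r\omega$ with $|\omega|=1$, we assume the following throughout.

**(H1)** There is a smooth family of orthogonal projectors $\Pi(\omega)$ of rank $m\ge1$ such that $A\Pi=a(r)\Pi$ and $B\Pi=b(r)\Pi$, with $a\ge0$ and $b$ real. Moreover $\sup_k\|A(1-\Pi)\|<1$.

**(H2)** One has $\sup_{|r-1|>\varepsilon}a(r)<1$ for every $\varepsilon>0$. For some $\alpha>0$ and $\beta\in\mathbb R$,
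$$a(r)^2=1-\alpha(r-1)^2+O(|r-1|^3),\qquad b(r)=\beta(r-1)+O(|r-1|^2).$$

We put
$$c=\alpha+\beta^2,\qquad \nu=\pi/D,\qquad \kappa_*=c\nu^2 .$$

### 1.2 Karhunen-Loève expansion

Rescale space by $L$, so that a symbol $S(k)$ acts as $S(-i\nabla/L)$. We use the same letter for this operator. On $L^2(\mathbb R^d;\mathbb C^N)$ define
$$M=A1_\Omega A-B1_\Omega B,\qquad K=L^2(1-M).$$
Then $M\le1$ and $\operatorname{Tr}|M|\le CL^d$. In a real orthonormal eigenbasis $(e_j)$ of $M$,
$$W=\sum_jt_je_j,\qquad \mathcal Q=\sum_j\lambda_jt_j^2,$$
where the $t_j$ are independent standard Gaussian variables. The indices $j\ge1$ label the positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Set
$$\kappa_j=L^2(1-\lambda_j),\qquad \mathcal N_L(\kappa)=\#\{j:\kappa_j\le\kappa\}.$$

### 1.3 Chords and beams

An oriented line $\gamma$ is given by a direction $\omega$ and a point $y\in\omega^\perp$. We use the measure $d\gamma=d\omega\,dy$, with $d\omega$ the surface measure, and write $\ell(\gamma)$ for the length of $\gamma\cap\Omega$. Define
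$$\mathcal N(\kappa)=\frac m{(2\pi)^{d-1}}\int\Big\lfloor\frac{\ell(\gamma)}\pi\sqrt{\frac\kappa c}\Big\rfloor d\gamma .$$

For $x\in\Omega$, let $\ell_\pm$ be the distances from $x$ to $\partial\Omega$ in the directions $\pm\omega$, so that $\ell=\ell_++\ell_-$. For $z\le\kappa_*$ put $\nu_z=\sqrt{z/c}$ and
$$\rho_z(x,\omega)=\frac m{(2\pi)^{d-1}}\,\frac{\sin(\nu_z\ell_+)\sin(\nu_z\ell_-)}{c\,\nu_z\sin(\nu_z\ell)},$$
with $\rho_z=0$ outside $\Omega$. The second fraction is the diagonal of the Dirichlet Green function $G_z$ of $-c\partial_s^2-z$ on the chord. It is positive and increasing in $z$. The total mass of $\rho_z$ is
$$\Theta(z)=\int\rho_z\,dx\,d\omega=\int\frac{d\mathcal N(\kappa)}{\kappa-z}.$$
As $z$ goes from $-\infty$ to $\kappa_*$, it increases continuously from $0$ to
$$\theta_c=\frac m{2\kappa_*(2\pi)^{d-1}}\int_{\ell>0}\Big(1-\frac{\pi\ell}D\cot\frac{\pi\ell}D\Big)d\gamma\ \in(0,\infty].\tag{1}$$

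A *diameter* is a segment of length $D$ in $\overline\Omega$. If it has midpoint $x_0$ and direction $\omega_0$, its *beam* is the probability measure on $\overline\Omega\times S^{d-1}$ given by
$$F\mapsto\frac1D\sum_\pm\int_{-D/2}^{D/2}F(x_0+s\omega_0,\pm\omega_0)\cos^2(\nu s)\,ds .$$
Let $\mathcal B$ be the set of mixtures of beams. It has one element when the diameter is unique.

### 1.4 The problem

Let $\mathbb P_u$ be the law conditioned on $\mathcal Q>u$. We want the structure of $\varphi$ under $\mathbb P_u$ when $L\to\infty$ and $u=u_L\to\infty$. Position and wave vector are recorded together by
$$I_L(\chi,g)=\frac1u\int|g(k)|^2\,\big|\widehat{\chi(\cdot/L)\varphi}(k)\big|^2dk=\frac1u\|g\chi AW\|^2 .$$
Here $\chi(x)$ and $g(k)$ are real, bounded and continuous, and $\chi$ has compact support. All Fourier transforms are unitary.

### 1.5 Proposition 1

The first result describes the top of the spectrum. It is proved in Appendix A.

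*As $L\to\infty$, $\kappa_1\to\kappa_*$, and $L^{1-d}\mathcal N_L(\kappa)\to\mathcal N(\kappa)$ at every continuity point of $\mathcal N$.*

### 1.6 Proposition 2

For $0<\theta<\infty$, define $z_\theta$ and the condensate fraction $n_0$ by
$$\Theta(z_\theta)=\min(\theta,\theta_c),\qquad n_0=(1-\theta_c/\theta)_+ .$$
For $\theta=\infty$, put $z_\theta=\kappa_*$ and $n_0=1$, and read every term with a factor $\theta^{-1}$ as zero. The following is proved in Appendix B. Convergence is in $\mathbb P_u$-probability.

*(a) If $\liminf u/L^d>0$ and $u/L^{d+1}\to0$, then $u^{-1}\sum_{\kappa_j\le\kappa}t_j^2\to0$ for every $\kappa$.*

*(b) If $u/L^{d+1}\to\theta\in(0,\infty]$, then $\mathcal Q/u\to1$, $u^{-1}\|\chi(\cdot/L)\psi\|^2\to0$, and for every $\varepsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_{L\to\infty}\mathbb P_u\Big(\Big|\frac1u\sum_{\kappa_j\le\kappa_*+\delta}t_j^2-n_0\Big|>\varepsilon\Big)=0 .$$

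*(c) In the setting of (b), for any finite family $(\chi_i,g_i)$,*
$$\inf_{\mu\in\mathcal B}\max_i\Big|I_L(\chi_i,g_i)-\int\chi_i(x)^2g_i(\omega)^2\big(\theta^{-1}\rho_{z_\theta}\,dx\,d\omega+n_0\,d\mu\big)\Big|\to0 .$$

### 1.7 Proposition 3

In Proposition 2 the condensate could still be spread over a growing number of modes. The next result, proved in Appendix C, excludes this for a class of polytopes that contains all boxes.

*Let $\Omega$ be a convex polytope with at least one diameter not contained in $\partial\Omega$. There are $C,\varepsilon_0>0$ such that, for large $L$ and $L^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$|\kappa_1-\kappa_*|\le CL^{-1/2},\qquad \mathcal N_L(\kappa_*+\varepsilon)\le C(L\varepsilon^2)^{d-1}.\tag{2}$$
*There is also an integer $J$, depending only on $\Omega$, $A$ and $B$, such that whenever $u/L^{d+1}\to\theta\in(0,\infty]$,*
$$\frac1u\sum_{j=1}^Jt_j^2\to n_0\qquad\text{in }\mathbb P_u\text{-probability}.$$

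## 2 Application: a scalar field and the shape of the domain

Take $N=1$, $B=0$ and $A=a(|k|)$ satisfying (H2). Then $\mathcal Q$ is the squared $L^2$-norm of an isotropic field with a preferred wavelength. The nonzero $\lambda_j$ are the eigenvalues of its covariance operator on $L\Omega$, and Proposition 1 gives
$$\lambda_1=1-\frac{\alpha\pi^2}{D^2L^2}+o(L^{-2}).$$
For a quadratic peak at $k=0$, the correction involves the first Dirichlet eigenvalue of $\Omega$ [7]. Here it involves only the diameter.

For this field, and for all those of Section 1, formula (1) shows that
$$\theta_c<\infty\iff\int_{\ell>0}\frac{d\gamma}{D-\ell(\gamma)}<\infty .\tag{3}$$
Appendix D evaluates this criterion in the following cases.

| Domain | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Ball | $\theta_c=\infty$ | $\theta_c=\infty$ | $\theta_c<\infty$ |
| Other ellipsoids | $\theta_c=\infty$ | $\theta_c<\infty$ | $\theta_c<\infty$ |
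| Convex polytopes | $\theta_c<\infty$ | $\theta_c<\infty$ | $\theta_c<\infty$ |

For $d\ge4$, $\theta_c$ is finite for every convex domain.

## 3 Application: total helicity of a turbulent fluid

Let $v$ be a centered Gaussian flow on $\mathbb R^3$ with spectral tensor $\sigma(r)(\delta_{ij}-\omega_i\omega_j)$, and let
$$\mathcal Q=\int_{L\Omega}v\cdot\operatorname{curl}v\,dx .$$
Choose units in which $r\sigma(r)$ peaks at $k_*=1$, with $\sigma(1)=1$. We assume:

**(S)** $\int r^4\sigma\,dr<\infty$, and $\sigma$ is $C^3$ near $1$. The function $(1+r)^2\sigma(r)$ has a nondegenerate maximum at $r=1$, and its supremum outside any neighborhood of $1$ is smaller.

Every smooth, positive, integrable, log-concave $\sigma$ on $(0,\infty)$ satisfies (S). So does the von Kármán spectrum with a dissipative cutoff. Appendix D checks these claims. It also shows that
$$\varphi=\tfrac12(\operatorname{curl}v+v),\qquad\psi=\tfrac12(\operatorname{curl}v-v)$$
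satisfy (H1) and (H2), with $m=1$ and $c=-\frac12(r\sigma)''(1)$. Hence
$$\theta_c=\frac{D^2}{8\pi^4c}\int_{\ell>0}\Big(1-\frac{\pi\ell}D\cot\frac{\pi\ell}D\Big)d\gamma .$$
The propositions give the following description of the conditioned flow.

1. At any fixed positive helicity density, the modes within $O(L^{-2})$ of the top of the spectrum carry a vanishing share of the helicity.

2. If $u/L^4\to\theta>0$, the flow becomes a Beltrami flow, in the sense that $\|\operatorname{curl}v-v\|/\|v\|\to0$ with norms in $L^2(L\Omega)$. Proposition 2(c) therefore holds with $v$ or $\operatorname{curl}v$ in place of $\varphi$. In particular the energy spectrum collapses onto $|k|=k_*$.

3. For finite $\theta\le\theta_c$, energy and helicity are distributed according to $\rho_{z_\theta}/\theta$.

4. For $\theta>\theta_c$, the diffuse part stops growing and a fraction $1-\theta_c/\theta$ lies on the diameters. In a triaxial ellipsoid it lies on the major axis and adds two opposite atoms to the spectrum. In a box it lies on the long diagonals and occupies at most $J$ modes.

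5. In a ball there is no condensate at any finite $\theta$.

For example, the longitudinal correlation $f(x)=e^{-x^2/2\lambda^2}$ corresponds to $\sigma\propto k^2e^{-\lambda^2k^2/2}$. This gives $k_*=\sqrt3/\lambda$ and $c=3$. A large helicity at a single point selects the different ratio $\sqrt5/\lambda$ of vorticity to velocity at that point [3, 4].

## 4 Conclusions and perspectives

Under (H1) and (H2), the concentration found in a fixed domain does become a condensation in a large one. Its scale exceeds the volume by a factor $L$. The longest chords decide whether the critical value is finite and where the condensate lies.

Some questions remain open. We have not determined how the condensate is shared among several diameters. The bound on the number of modes is proved only for polytopes. Finally, (S) is stronger than asking that $r\sigma(r)$ have a single peak. It prevents the boundary from creating eigenvalues above the bulk spectrum, and we make no claim when it fails.

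## A Proof of proposition 1

### A.1 Basic estimates

In the appendices $L$ is large, $h=1/L$, and $C$ denotes constants independent of $L$. Let $P=|\nabla|-L$, with symbol $p$, and let $X=L(1-A^2)^{1/2}$. Then
$$\langle f,Kf\rangle=\|Xf\|^2+L^2\|1_{\Omega^c}Af\|^2+L^2\|1_\Omega Bf\|^2.\tag{A.1}$$
The hypotheses give
$$X\asymp\min(|P|,L)\Pi+L(1-\Pi),\qquad \|LBf\|+\|L(1-A)f\|\le C\|Xf\|.\tag{A.2}$$
On the range of $\Pi$, for $|p|\le L/2$, they give
$$X=\sqrt\alpha\,|p|+O(hp^2),\qquad LB=\beta p+O(hp^2),\qquad L(1-A)=O(hp^2).\tag{A.3}$$

For a unit vector $\omega$, the symbol $A\Pi$ equals a quadratic polynomial plus $O(|k-\omega|^3)$. Differential operators preserve supports, so
$$\|1_{\Omega^c}A\Pi(e^{iL\omega\cdot x}\phi)\|\le Ch^3\|\nabla^3\phi\|,\qquad\phi\in C_c^\infty(\Omega).\tag{A.4}$$

We fix $\chi_0\in C_c^\infty(\frac12,\frac32)$, with values in $[0,1]$ and equal to $1$ near $1$.

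### A.2 States at the edge

**Lemma 1.** *Let $f=f_L$ be real unit vectors with $\langle f,Kf\rangle\to\kappa<\infty$ along a sequence $L\to\infty$. Then $\kappa\ge\kappa_*$. If $\kappa=\kappa_*$, there are a subsequence and $\mu\in\mathcal B$ such that $\|g\chi Af\|^2\to\int\chi^2g^2d\mu$ for all $\chi,g$.*

*Proof.* Put $\tilde f=\chi_0(r)\Pi f$ and $\tilde P=(-\Delta-L^2)/2L=P+hP^2/2$. By (A.1) and (A.2),
$$\|f-\tilde f\|+\|Af-f\|+\|1_{\Omega^c}\tilde f\|\le Ch,\qquad\|\tilde P\tilde f\|\le C .$$
Along a subsequence, $\langle\tilde f,\mathrm{Op}_h(q)\tilde f\rangle\to\int q\,d\mu$ for scalar test symbols $q$, where $\mathrm{Op}_h$ is the Weyl quantization and $\mu\ge0$ is the defect measure [12, Ch. 5]. By the bounds above, $\mu$ is a probability measure on $\overline\Omega\times S^{d-1}$, and $\|g\chi Af\|^2\to\int\chi^2g^2d\mu$. It is even in $\omega$ because $f$ is real.

Let $q(x,\xi)$ be real and polynomial in $\xi$, with coefficients in $C_c^\infty$. Put $Z=i\,\mathrm{Op}_h(q)\tilde f$. Since $i[\tilde P,\mathrm{Op}_h(q)]=\mathrm{Op}_h(\xi\cdot\nabla_xq)$, we have $\|\tilde PZ\|\le C$ and
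$$2\operatorname{Re}\langle\tilde P\tilde f,Z\rangle-\|Z\|^2\to\int(\omega\cdot\nabla_xq-q^2)\,d\mu .$$
The symbol calculus also gives $\|(1-\Pi)Z\|\to0$. Thus $Z-1_{|P|\le\sqrt L}\Pi Z\to0$, and (A.3) implies
$$\langle\operatorname{sgn}(P)Xf-\sqrt\alpha\,\tilde P\tilde f,Z\rangle\to0,\qquad\langle LBf-\beta\tilde P\tilde f,Z\rangle\to0 .$$

The exterior of $\overline\Omega$ satisfies the cone condition. The interpolation inequality [13, Thm 5.2] therefore gives
$$\|\tilde f\|_{H^j(\Omega^c)}\le C\|\tilde f\|_{L^2(\Omega^c)}^{1/2}\|\tilde f\|_{H^{2j}}^{1/2}\le CL^j\sqrt h .$$
Since $\mathrm{Op}_h(q)$ is a differential operator, $\|1_{\Omega^c}Z\|\to0$.

Now use $\|Y\|^2\ge2\operatorname{Re}\langle Y,Y'\rangle-\|Y'\|^2$ twice in (A.1). Take first $Y=\operatorname{sgn}(P)Xf$ and $Y'=\sqrt\alpha Z$, then $Y=1_\Omega LBf$ and $Y'=\beta Z$. This yields
$$\kappa\ge c\int(\omega\cdot\nabla_xq-q^2)\,d\mu.\tag{A.5}$$
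By approximation, (A.5) holds whenever $q$ and $\nabla_xq$ are continuous near $\overline\Omega\times S^{d-1}$.

Let $s=\omega\cdot x-s_0(\omega)$, where $s_0(\omega)$ is the midpoint of the interval $\omega\cdot\overline\Omega$. Then $|s|\le D/2$ on the support of $\mu$. The choice $q=\nu'\tan(\nu's)$ with $0<\nu'<\nu$ gives $\kappa\ge c\nu'^2$. Hence $\kappa\ge\kappa_*$.

Suppose that $\kappa=\kappa_*$. Add $\varepsilon F(y,\omega)\phi(s)$ to this $q$, where $y=x-(\omega\cdot x)\omega$, $F$ is smooth and $\phi\in C_c^\infty(-D/2,D/2)$. Letting $\nu'\uparrow\nu$ and then $\varepsilon\to\pm0$ gives
$$\int F\,\big(\phi'-2\nu\tan(\nu s)\phi\big)\,d\mu=0 .$$
So on $|s|<D/2$, $\mu$ is the product of $\cos^2(\nu s)\,ds$ and a measure on lines. Taking $q=\arctan((s\pm D/2)/\varepsilon)$ in (A.5) and letting $\varepsilon\downarrow0$ shows that $\mu(|s|=D/2)=0$. As $\mu$ is carried by $\overline\Omega$, almost every line that occurs contains a diameter. Thus $\mu\in\mathcal B$. ∎

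### A.3 The resolvent

Fix $z<\kappa_*$ and let $R=(K-z)^{-1}$. Lemma 1 gives $\liminf\kappa_1\ge\kappa_*$, so $0<R\le C(1+X^2)^{-1}$.

**Lemma 2.** *If $\chi$ is real, bounded and measurable with compact support, and $g$ is as in Section 1.4, then*
$$L^{1-d}\|g\chi AR^{1/2}\|_{HS}^2\to\int\chi^2g^2\rho_z\,dx\,d\omega,\qquad L^{1-d}\|\chi BR^{1/2}\|_{HS}^2\to0 .$$

*Proof.* Fix $\omega$ and $V\in L^2$. We first show that
$$\langle e^{iL\omega\cdot x}V,ARA\,e^{iL\omega\cdot x}V\rangle\to\langle V,G_z\Pi(\omega)V\rangle,\tag{A.6}$$
where $G_z$ acts on the chords of direction $\omega$.

Let $f=RA(e^{iL\omega\cdot x}V)$. Both $\|f\|$ and $\langle f,Kf\rangle$ are bounded. Let $U$ be a weak limit point of $e^{-iL\omega\cdot x}f$. Since $|L\omega+\xi|-L\to\omega\cdot\xi$ locally uniformly, (A.1) and (A.2) give
$$U=\Pi(\omega)U,\qquad U=0\text{ outside }\Omega,\qquad\omega\cdot\nabla U\in L^2(\mathbb R^d).$$
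Hence $U\in H_0^1$ on almost every chord.

Test the equation $(K-z)f=A(e^{iL\omega\cdot x}V)$ against $\phi_L=\Pi(e^{iL\omega\cdot x}\phi)$, where $\phi=\Pi(\omega)\phi\in C_c^\infty(\Omega)$. The second term of the form (A.1) contributes $o(1)$, by (A.4). In the third term we may drop $1_\Omega$, because $LBf$ is bounded and $e^{-iL\omega\cdot x}LB\phi_L\to-i\beta\,\omega\cdot\nabla\phi$ strongly. Thus
$$\langle K\phi_L,f\rangle=\langle L^2(1-a^2+b^2)\phi_L,f\rangle+o(1)\to\langle-c(\omega\cdot\nabla)^2\phi,U\rangle .$$
It follows that $(-c(\omega\cdot\nabla)^2-z)U=\Pi(\omega)V$ in $\Omega$. Since $z<\kappa_*$, this forces $U=G_z\Pi(\omega)V$. As $Af-f\to0$, we obtain (A.6).

Let $(\mathbf e_i)$ be an orthonormal basis of $\mathbb C^N$. Then
$$\|g\chi AR^{1/2}\|_{HS}^2=(2\pi)^{-d}\sum_i\int g(k/L)^2\,\langle\chi e^{ik\cdot x}\mathbf e_i,ARA\,\chi e^{ik\cdot x}\mathbf e_i\rangle\,dk .$$
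The operator $ARA$ is bounded above by the multiplier
$$w(k)=C(1+p^2)^{-1}1_{|p|\le L/2}+Ch^2\|A(k/L)\|^2,$$
so the integrand is at most $C\,w*|\hat\chi|^2$. After multiplication by $L^{1-d}$, the region $|p|>T$ therefore contributes at most
$$C\Big(T^{-1}+h+\int_{|\xi|>T/2}|\hat\chi|^2\Big).$$

On $|p|\le T$, write $k=(L+p)\omega$ and use bounded convergence and (A.6), with $V=\chi e^{ip\omega\cdot x}\mathbf e_i$. Then let $T\to\infty$. On each chord,
$$\int\langle\chi e^{ips},G_z\chi e^{ips}\rangle\frac{dp}{2\pi}=\int\chi^2G_z(s,s)\,ds,$$
which proves the first limit.

For the second, $BRB\le Ch^2(1_{|p|\le L/2}+\|B(k/L)\|^2)$. Hence $\|\chi BR^{1/2}\|_{HS}^2=O(L^{d-2})$. ∎

### A.4 Counting the eigenvalues

Lemma 2 with $\chi=1_\Omega$ and $g=1$ gives
$$L^{1-d}\sum_j\frac{\lambda_j}{\kappa_j-z}\to\Theta(z).\tag{A.7}$$
The negative eigenvalues contribute $O(h)$, since for them $\kappa_j\ge L^2$.

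The functions $(1+\kappa)/(\kappa-z)$, $z<0$, span a dense subspace of $C[0,\infty]$. So $L^{1-d}\sum_{j\ge1}\lambda_j\delta_{\kappa_j}$ converges vaguely to $d\mathcal N$. Since $\lambda_j\to1$ when $\kappa_j$ stays bounded, the counting law follows.

For $\kappa>\kappa_*$ we have $\mathcal N(\kappa)>0$, because the chords longer than $D-\varepsilon$ form a nonempty open set. Hence $\limsup\kappa_1\le\kappa_*$. ∎

## B Proof of proposition 2

### B.1 Comparison with a Gaussian law

Assume that $\theta>0$ and put $n=u/L^2$, so that $n\ge L/C$. Fix $z<z_\theta$. Let $\mathbb P^z$ have density proportional to $e^{\tau\mathcal Q}$, with $2\tau=(1-z/L^2)^{-1}$. Under $\mathbb P^z$ the $t_j$ are independent centered Gaussian variables, with variances $(L^2-z)/(\kappa_j-z)$.

Let $\mathcal Q'=\mathcal Q-\lambda_1t_1^2$. By (A.7), $\mathbb E^z\mathcal Q'/u\to\Theta(z)/\theta<1$, and the variance of $\mathcal Q'$ is $O(L^{d+3})=o(u^2)$. The variable $\lambda_1t_1^2$ is independent of $\mathcal Q'$. It has density $(2\pi sy)^{-1/2}e^{-y/2s}$, with $s\sim L^2/(\kappa_*-z)$. Therefore
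$$\mathbb P^z(u<\mathcal Q\le u+1)\ge e^{-(\Delta(z)+o(1))n},\qquad\Delta(z)=\tfrac12(\kappa_*-z)\Big(1-\frac{\Theta(z)}\theta\Big).$$
The density of $\mathbb P_u$ with respect to $\mathbb P^z$ is proportional to $e^{-\tau(\mathcal Q-u)}1_{\mathcal Q>u}$. Hence, for every event $\mathcal E$,
$$\mathbb P_u(\mathcal E)\le e^{(\Delta(z)+o(1))n}\,\mathbb E^z\big[e^{-\tau(\mathcal Q-u)};\mathcal E,\mathcal Q>u\big]\le e^{(\Delta(z)+o(1))n}\,\mathbb P^z(\mathcal E).\tag{B.1}$$
The first inequality gives $\mathcal Q/u\to1$. Note that $\Delta(z)\to0$ as $z\uparrow z_\theta$, whatever the value of $\theta$.

### B.2 The diffuse part

For $\delta>0$, let $\bar W=\sum_{\kappa_j\le\kappa_*+\delta}t_je_j$ and $W'=W-\bar W$. Write $Y\simeq y$ if
$$\lim_{\delta\downarrow0}\limsup_L\mathbb P_u(|Y-y|>\varepsilon)=0\quad\text{for all }\varepsilon>0 .$$

Let $T$ be one of the operators $g\chi A$ or $\chi B$ of Lemma 2. By that lemma and monotone convergence, the limit
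$$m(T)=\lim_{z\uparrow z_\theta}\lim_Lu^{-1}\mathbb E^z\|TW\|^2$$
equals $\theta^{-1}\int\chi^2g^2\rho_{z_\theta}$ in the first case and $0$ in the second. We claim that
$$u^{-1}\|TW'\|^2\simeq m(T).\tag{B.2}$$

First, $0\le\mathbb E^z\|TW\|^2-\mathbb E^z\|TW'\|^2\le C\,\mathbb E^z\|\bar W\|^2$. Proposition 1 gives, for all $z<z_\theta$,
$$\limsup_Lu^{-1}\mathbb E^z\|\bar W\|^2\le\theta^{-1}\int_{[\kappa_*,\kappa_*+\delta]}\frac{d\mathcal N(\kappa)}{\kappa-z_\theta}.$$
The right side tends to zero with $\delta$. Indeed $\Theta(z_\theta)\le\theta$, and $d\mathcal N$ has no atom at $\kappa_*$ (Appendix D.1).

Second, as a function of the standardized variables, $\|TW'\|$ has Lipschitz constant at most $CL\delta^{-1/2}=o(\sqrt u)$, with $C$ independent of $z$. Gaussian concentration gives, for large $L$,
$$\mathbb P^z\Big(\big|\|TW'\|-(\mathbb E^z\|TW'\|^2)^{1/2}\big|>\varepsilon\sqrt u\Big)\le2e^{-\delta\varepsilon^2n/C}.$$
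Given $\varepsilon$ and $\delta$, take $z$ so close to $z_\theta$ that $\Delta(z)<\delta\varepsilon^2/C$. By (B.1) this event has vanishing $\mathbb P_u$-probability, which proves (B.2).

Finally,
$$\mathcal Q=(1+o(1))\|\bar W\|^2+\|1_\Omega AW'\|^2-\|1_\Omega BW'\|^2 .$$
Hence $\|\bar W\|^2/u\simeq1-\Theta(z_\theta)/\theta=n_0$. Also $\|B\bar W\|\le Ch\|\bar W\|$ by (A.2), which with (B.2) gives the claim about $\psi$. This proves (b).

### B.3 The condensate

Under $\mathbb P^z$ and given $\bar W$, the cross term $\operatorname{Re}\langle T\bar W,TW'\rangle$ is a centered Gaussian variable with variance at most $CL^2\|\bar W\|^2/\delta$. On the event $\|\bar W\|^2\le2u$, its modulus exceeds $\varepsilon u$ with probability at most $2e^{-\delta\varepsilon^2n/C}$. So by (B.1), the cross term divided by $u$ is $\simeq0$.

The real unit vector $f=\bar W/\|\bar W\|$ satisfies $\langle f,Kf\rangle\le\kappa_*+\delta$. By Lemma 1 and an argument by contradiction,
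$$\inf_{\mu\in\mathcal B}\max_i\Big|\|g_i\chi_iAf\|^2-\int\chi_i^2g_i^2\,d\mu\Big|\to0$$
uniformly over all such $f$, as $L\to\infty$ and then $\delta\downarrow0$. Adding the three contributions to $\|TW\|^2$ proves (c).

### B.4 Proof when $\theta=0$

Let $\mathcal Q_+=\sum_{j\ge1}\lambda_jt_j^2$. Since $\operatorname{Tr}|M|\le Cu$, we have $\mathbb Ee^{\mathcal Q_+/4}\le e^{Cu}$ and $\mathbb P(\mathcal Q'\ge-Cu)\ge\frac12$. Making $t_1$ large then gives $\mathbb P(\mathcal Q>u)\ge e^{-Cu}$. So there is $C_1$ with $\mathbb P_u(\mathcal Q_+>C_1u)\to0$.

Take continuity points $\kappa'>\kappa>\kappa_*$ of $\mathcal N$, and let $y=(\sqrt{\lambda_j}\,t_j)_{\kappa_j\le\kappa'}$. Condition on $|y|$ and on the other $t_j$, which determines $\mathcal Q$. The law of $y$ on its sphere has density proportional to
$$\exp\Big(-\frac12\sum_j(\lambda_j^{-1}-1)y_j^2\Big).$$
When $|y|^2\le C_1u$, the exponent is $O(u/L^2)=o(L^{d-1})$.

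Under the uniform law, the first $\mathcal N_L(\kappa)$ coordinates carry more than twice their mean share of $|y|^2$ with probability at most $e^{-L^{d-1}/C}$. This follows from Proposition 1 and the $\chi^2$ tail bounds. So, with $\mathbb P_u$-probability tending to one,
$$u^{-1}\sum_{\kappa_j\le\kappa}t_j^2\le3C_1\,\mathcal N(\kappa)/\mathcal N(\kappa').$$
Letting $\kappa'\to\infty$ proves (a). ∎

## C Proof of proposition 3

We first show that the Radon transform of a state near the edge is close to a Dirichlet ground state in every direction. We then count the states that can pass close to both ends of a diameter.

### C.1 Reduction to one dimension

Let $\|f\|=1$ and $\langle f,Kf\rangle\le\kappa_*+1$. Put $w=1_\Omega Af$, so that $\|w-\Pi f\|\le Ch$. In this appendix $g$ is a fixed even Schwartz function with $0\le g\le g(0)=1$, whose inverse Fourier transform $\check g$ is supported in $[-1,1]$.

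Define $F\in L^2(S^{d-1}\times\mathbb R)$ by $\hat F_\omega(p)=L^{(d-1)/2}g(\sqrt h\,p)\,\hat w((L+p)\omega)$. Equivalently,
$$F_\omega(s)=(2\pi)^{-d/2}L^{d/2}\int e^{-iL\omega\cdot x}\,\check g\Big(\frac{s-\omega\cdot x}{\sqrt h}\Big)w(x)\,dx.\tag{C.1}$$
Thus $F_\omega\in H_0^1(I_\omega)$, where $I_\omega$ is the interval $\omega\cdot\Omega$ enlarged by $\sqrt h$ at each end. A prime denotes $\partial_s$.

Let $\mathcal J$ be the partial isometry into $L^2(\mathbb R^d)$ defined by
$$\widehat{\mathcal JF}((L+p)\omega)=(L+p)^{-(d-1)/2}\hat F_\omega(p)\,1_{|p|\le L/2}.$$
Since $|\hat w|\le C$, the parts of $F$ and $F'$ that it discards are $O(h^\infty)$.

Put $\Phi=g(\sqrt hP)1_{|P|\le L/2}\Pi$, and write $f=f_0+f_1$ with $f_0=\Phi f$. From $|p|\,g(\sqrt h\,p)\le Ch^{-1/2}$, (A.2) and (A.3), each of the following is $O(\sqrt h)$ in norm:
$$f_1,\qquad\mathcal JF-f_0,\qquad\mathcal J(-iF')-Pf_0,\qquad(X-\sqrt\alpha|P|)f_0,\qquad(LB-\beta P)f_0,\qquad hP^2f_0.\tag{C.2}$$
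In particular $\|F\|=1+O(\sqrt h)$.

Let $\nu_\omega=\pi/|I_\omega|$ and $\nu_0=\pi/(D+2\sqrt h)$, so that $\nu_0\le\nu_\omega\le C$. Define the excess $E$ by
$$E^2=\big(\|F'\|^2-\nu_0^2\|F\|^2\big)+\|X(1-\Phi)^{1/2}f\|^2+L^2\|1_{\Omega^c}Af\|^2 .$$
All three terms are nonnegative. Since $\Phi^2+(1-\Phi)\le1$, (C.2) gives
$$\|Xf\|^2+L^2\|1_{\Omega^c}Af\|^2\ge\alpha\nu^2+\min(\alpha,1)E^2-C\sqrt h.\tag{C.3}$$
We also have $\|Xf_1\|\le E$ and $L\|f-w\|\le C(E+\sqrt h)$.

Expand $F_\omega=\sum_i\Gamma_i(\omega)\phi_{i,\omega}$ in the normalized Dirichlet eigenfunctions of $I_\omega$, and let $F^{(n)}$ be the sum over $i\le n$. The first term of $E^2$ is $\int\sum_i(i^2\nu_\omega^2-\nu_0^2)|\Gamma_i|^2d\omega$. Hence, for $n\ge1$,
$$\|(F-F^{(n)})'\|\le2E,\qquad\|F-F^{(n)}\|\le CE/n,\qquad\int(\nu_\omega^2-\nu_0^2)|\Gamma_1|^2d\omega\le E^2.\tag{C.4}$$

### C.2 A lower bound for the quadratic form

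We prove that
$$\langle f,Kf\rangle\ge\kappa_*+E^2/C-C\sqrt h.\tag{C.5}$$
In view of (C.3), we must bound the last term of (A.1) from below. Put
$$Y=LBf,\qquad Z=\Pi\mathcal J(-iF^{(n)\prime}).$$
We write $\mathcal R$ for any quantity bounded by $C_n(Eh^{1/4}+\sqrt h)$.

The functions $\phi_{i,\omega}'$, extended by zero, have bounded variation. Therefore
$$|\hat Z((L+p)\omega)|\le C_nL^{-(d-1)/2}\|F_\omega\|\,(1+|p|)^{-1}1_{|p|\le L/2}.$$
It follows that
$$\|(1+|P|)^{3/8}Z\|\le C_n,\qquad\|hPZ\|\le C_n\sqrt h,\qquad\|(1-\Phi)^{1/2}Z\|\le C_nh^{1/4}.\tag{C.6}$$
The last bound gives $\langle LBf_1,Z\rangle=\mathcal R$. With (C.2) and (C.4) we obtain
$$\|Y-\beta Z\|\le C(E+\sqrt h),\qquad\langle Y,Z\rangle=\beta\|F^{(n)\prime}\|^2+\mathcal R,\qquad\|Z\|\le\|F^{(n)\prime}\|.\tag{C.7}$$

We next show that
$$\langle Y,1_{\Omega^c}Z\rangle=\mathcal R.\tag{C.8}$$

*Near the boundary.* For $T\le L$, a line in frequency space meets the shell $|p|\le T$ in a set of length at most $4\sqrt{LT}$. So the integral of $(1+|p|)^{-3/4}1_{|p|\le L/2}$ along any line is at most $C\sqrt L$. Plancherel's theorem, the Cauchy-Schwarz inequality and (C.6) then give
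$$\int_\Sigma|Z|^2\le C_n\sqrt L\quad\text{for every hyperplane }\Sigma.\tag{C.9}$$
Let $\Omega'$ be obtained by moving each facet of $\Omega$ outward by $h$. The set $\Omega'\setminus\Omega$ is covered by a fixed number of slabs of thickness $h$, so $\|1_{\Omega'\setminus\Omega}Z\|\le C_nh^{1/4}$. The first bound in (C.7) now gives $\langle Y,1_{\Omega'\setminus\Omega}Z\rangle=\mathcal R$.

*Away from the boundary.* Let $\zeta=(1-1_{\Omega'})Z$. By (C.9), $\|(1_{\Omega'+y}-1_{\Omega'})Z\|^2\le C_n|y|\sqrt L$. A Schwartz symbol $S$ acts by convolution at scale $h$, so
$$\|[S,1_{\Omega'}]Z\|\le C_nh^{1/4}.$$
Take $S=e^{i(r-1)}\chi_0(r)\Pi$, for which $|1-S|\asymp hX$. With (C.6) this gives
$$\|hX\zeta\|\le C\|(1-S)Z\|+C\|[S,1_{\Omega'}]Z\|\le C_nh^{1/4}.$$

Choose a nonzero radial bump function $\phi\ge0$ supported in the unit ball. Let $\tilde B$ have the scalar symbol $\frac\beta2(r^2-1)\hat\phi(r)/\hat\phi(1)$. Its kernel is supported in the ball of radius $h$, so $\langle\tilde Bw,\zeta\rangle=0$. Hence
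$$\langle Y,\zeta\rangle=\langle L(f-w),\tilde B\zeta\rangle+\langle L(B-\tilde B)f_0,\zeta\rangle+\langle L(B-\tilde B)f_1,\zeta\rangle .$$
The symbols commute and satisfy $|\tilde B|\le ChX$ and $|B-\tilde B|\le C(hX)^2$. The first and third terms are therefore at most $C(E+\sqrt h)\|hX\zeta\|$. The second is $O(\sqrt h)$ by (C.2). This proves (C.8).

By (C.7), (C.8) and (C.4),
$$\|1_\Omega Y\|^2\ge2\beta\operatorname{Re}\langle Y,1_\Omega Z\rangle-\beta^2\|Z\|^2\ge\beta^2\nu_0^2\|F^{(n)}\|^2-|\mathcal R|\ge\beta^2\nu^2-CE^2/n^2-|\mathcal R| .$$
Add (C.3), fix $n$ large, and absorb the term $Eh^{1/4}$ by Young's inequality. This proves (C.5). In particular $\kappa_1\ge\kappa_*-C\sqrt h$.

### C.3 Counting the modes

Let $\sqrt h\le\varepsilon\le\varepsilon_0$, and let $f$ be a unit vector in the spectral subspace $\mathcal V$ of $K$ for $[0,\kappa_*+\varepsilon]$. By (C.5), $E^2\le C\varepsilon$.

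Diameters join vertices, so there are finitely many. Consider an oriented diameter from $x_-$ to $x_+$, with direction $\omega_0$. Every vertex $x\ne x_+$ satisfies $\omega_0\cdot(x_+-x)>0$, because $|x-x_-|\le D$. The same argument applies at $x_-$. By continuity and convexity, there is a small cap around $\omega_0$ on which
$$\pm\,\omega\cdot(x_\pm-x)\ge|x-x_\pm|/C\qquad\text{for all }x\in\overline\Omega.\tag{C.10}$$

Choose these caps disjoint. In each take a smooth cutoff $0\le\eta\le1$ equal to $1$ near $\omega_0$. Away from the directions $\omega_0$, the width of $\Omega$ is at most $D-1/C$. So for small $\varepsilon_0$, (C.4) gives
$$\sum_{\text{caps}}\|\eta\Gamma_1\|^2\ge1-C\varepsilon\ge\tfrac12.\tag{C.11}$$

Put $\varrho=T\varepsilon$. The constant $T$ will be chosen large, and then $\varepsilon_0$ so small that $\varrho\le D/4$. At distance $\varrho$ from either end of $I_\omega$, the function $\phi_{1,\omega}$ takes the value
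$$\phi_\omega=\sqrt{2/|I_\omega|}\,\sin(\nu_\omega\varrho)\asymp\varrho .$$
Define
$$G_\pm(\omega)=\frac{\eta(\omega)}{\phi_\omega}\,e^{iL\omega\cdot x_\pm}F_\omega\big(\omega\cdot x_\pm\pm(\sqrt h-\varrho)\big).$$
The difference $F_\omega-F_\omega^{(1)}$ vanishes at the ends of $I_\omega$. So (C.4) and the Cauchy-Schwarz inequality give
$$\|G_\pm-e^{iL\omega\cdot x_\pm}\eta\Gamma_1\|\le CE/\sqrt\varrho\le CT^{-1/2}.\tag{C.12}$$

Parametrize the cap by $\vartheta\in\omega_0^\perp$. Let $\mathsf P$ be the projection onto the frequencies $|\xi|\le C_2L\varrho$ in this variable. We claim that, for $C_2$ large,
$$\|(1-\mathsf P)G_\pm\|=O(h).\tag{C.13}$$
Indeed, by (C.10) only points $x=x_\pm+y$ with $|y|\le C\varrho$ contribute to $G_\pm$ through (C.1). For $|\xi|\ge C_2L\varrho$, the phase $\xi\cdot\vartheta+L\omega(\vartheta)\cdot y$ has gradient at least $|\xi|/2$, and its higher derivatives are $O(|\xi|)$. Each derivative of the amplitude costs at most $C\varrho/\sqrt h$. Each integration by parts in $\vartheta$ thus gains a factor $C\varrho/(\sqrt h|\xi|)\le C\sqrt h$. The prefactors are polynomial in $L$, so (C.13) follows.

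Let $V=e^{iL\omega\cdot x_-}\eta\Gamma_1$. Let $\mathsf m=\tilde\eta\,e^{iLD\omega\cdot\omega_0}$, where $\tilde\eta$ is a cutoff in the cap equal to $1$ on the support of $\eta$. Then $\mathsf mV=e^{iL\omega\cdot x_+}\eta\Gamma_1$. By (C.12) and (C.13), with norms in $L^2(d\vartheta)$,
$$\|\mathsf{PmP}V\|\ge\|V\|-CT^{-1/2}-O(h).$$

Take the direct sum over the caps and fix $T$ large. By (C.11), the linear map $f\mapsto V$ is injective on $\mathcal V$, and $\|\mathsf{PmP}V\|\ge\frac12\|V\|$ on its image. Hence $\dim\mathcal V\le4\|\mathsf{PmP}\|_{HS}^2$.

The Fourier transform of a smooth density on $S^{d-1}$ decays with exponent $(d-1)/2$. Thus $\sup|\hat{\mathsf m}|\le CL^{-(d-1)/2}$, and
$$\dim\mathcal V\le C(L\varrho)^{2(d-1)}L^{-(d-1)}\le C(L\varepsilon^2)^{d-1}.$$

### C.4 An upper bound for $\kappa_1$

Use coordinates $x=(s,y)$ in which the open segment $(0,D)\times\{0\}$ lies in $\Omega$, and let $\omega_0$ be its direction. Put $\varpi=s(D-s)$. By convexity, $\Omega$ contains $\{0<s<D,\ |y|\le\varpi/C_0\}$ for some $C_0$.

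Let $\chi_1\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. For $0<s<D$ set
$$\phi=\sin(\nu s)\,\chi_1\Big(\frac{C_0|y|}\varpi\Big)\Big(1-\chi_1\Big(\frac\varpi{\sqrt h}\Big)\Big),\qquad\Psi=\frac{(L/\pi)^{(d-1)/4}}{(1+is)^{(d-1)/2}}\exp\Big(-\frac{L|y|^2}{2(1+is)}\Big).$$
Then $\phi\in C_c^\infty(\Omega)$, and $|\nabla^j\phi|\le Ch^{(1-j)/2}$ for $j\ge1$. The Gaussian beam $\Psi$ satisfies $\int|\Psi|^2dy=1$ and $i\partial_s\Psi=-\frac h2\Delta_y\Psi$. The integral of $|\Psi|^2$ over the set where $\phi\ne\sin(\nu s)$ is $O(\sqrt h)$.

Let $U=\phi\Psi$. Then $\tilde P(e^{iLs}U)=e^{iLs}U_1$, where
$$U_1=-i\Psi\,\partial_s\phi-\tfrac h2\big(\Psi\Delta\phi+2\nabla\phi\cdot\nabla\Psi+\phi\,\partial_s^2\Psi\big).$$
The preceding bounds give
$$\|U\|^2=\tfrac D2+O(\sqrt h),\qquad\|U_1\|^2=\nu^2\tfrac D2+O(\sqrt h),\qquad\|\nabla^jU\|\le Ch^{-j/2},\qquad\|\nabla U_1\|\le Ch^{-1/2}.$$

Take $f=\Pi(e^{iLs}U\mathbf e)$, with $\mathbf e$ a unit vector in the range of $\Pi(\omega_0)$. Then $\|f\|^2=\|U\|^2+O(h)$. The second term of (A.1) is $O(h)$, by (A.4). At the frequency $L\omega_0+\xi$ we have $|p|\le|\xi|$, so (H2) gives
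$$L^2(1-a^2+b^2)\le(c+Ch|\xi|)(p+hp^2/2)^2 .$$
The other two terms of (A.1) thus add up to at most $c\|U_1\|^2+Ch\|U_1\|\|\nabla U_1\|$. Hence $\kappa_1\le\kappa_*+C_3\sqrt h$ for some $C_3\ge1$. This completes the proof of (2).

### C.5 Occupation of the modes

For $0<\lambda_j<\lambda_1$, write $(\sqrt{\lambda_1}t_1,\sqrt{\lambda_j}t_j)=r(\cos\vartheta,\sin\vartheta)$. The form $\mathcal Q$ does not depend on $\vartheta$. Given $r$ and the other variables, $\vartheta$ has density proportional to $e^{-s\sin^2\vartheta}$, with $s=\frac12r^2(\lambda_j^{-1}-\lambda_1^{-1})$. The mean of $s\sin^2\vartheta$ under this density is bounded uniformly in $s$. So, for every $u$,
$$\mathbb E_ut_j^2\le\frac{CL^2}{\kappa_j-\kappa_1}.$$

By (2), there is an integer $J$ with $\mathcal N_L(\kappa_*+2C_3\sqrt h)\le J$ for all large $L$. For $j>J$ we then have $\kappa_j-\kappa_1\ge\frac12(\kappa_j-\kappa_*)$. Summing over dyadic ranges of $\kappa_j-\kappa_*$ with (2) gives, for $\delta\le\varepsilon_0$,
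$$\mathbb E_u\sum_{j>J,\ \kappa_j\le\kappa_*+\delta}t_j^2\le CL^{d+1}\delta^{2d-3}.$$
Divide by $u$, let $\delta\downarrow0$, and apply Proposition 2(b). ∎

## D Calculations for the applications

### D.1 Shapes

Let $V(\varepsilon)$ be the measure of the set of lines with $\ell\ge D-\varepsilon$. The integral in (3) is finite exactly when $\int_0V(\varepsilon)\varepsilon^{-2}d\varepsilon$ is finite.

Two parallel chords of length at least $D-\varepsilon$, at distance $y$ from each other, span a trapezoid. One of its diagonals has squared length at least $(D-\varepsilon)^2+y^2$. So $y^2\le2D\varepsilon$, and $V(\varepsilon)\le C\varepsilon^{(d-1)/2}$. It follows that the diameters form a null set of lines, so $d\mathcal N$ has no atom at $\kappa_*$. It also follows that $\theta_c<\infty$ for $d\ge4$.

In any convex polytope, (C.10) shows that the ends of such a chord lie within $C\varepsilon$ of the ends of a diameter. So $V(\varepsilon)\le C\varepsilon^{2d-2}$, and $\theta_c<\infty$.

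In an ellipsoid, $\ell=\ell_0(\omega)\sqrt{1-|y'|^2}$. Here $\ell_0$ is the length of the central chord, and $y'$ is a linear coordinate on $\omega^\perp$. Suppose that the longest axis has multiplicity $j$. Then $D-\ell$ is comparable to the squared distance to a manifold of lines of codimension $(d-1)+(d-j)$. Hence $\theta_c<\infty$ exactly when $2d-1-j>2$.

### D.2 Helicity

The helical projectors $\Pi_\pm=\frac12(1-\omega\omega^T\pm i\,\omega\times)$ have rank one. In terms of them, $v=\sqrt\sigma\,(\Pi_++\Pi_-)W$ and $\operatorname{curl}=r(\Pi_+-\Pi_-)$. The fields of Section 3 satisfy $v\cdot\operatorname{curl}v=|\varphi|^2-|\psi|^2$, and their symbols are
$$A=\tfrac{\sqrt\sigma}2\big[(1+r)\Pi_++(1-r)\Pi_-\big],\qquad B=\tfrac{\sqrt\sigma}2\big[(r-1)\Pi_+-(1+r)\Pi_-\big].$$
Take $\Pi=\Pi_+$. Then $a^2=(1+r)^2\sigma/4$, $\beta=\frac12$ and $a^2-b^2=r\sigma$. Condition (S) gives (H2) and the stated value of $c$. It also gives (H1), since $\|A(1-\Pi)\|=a\,|1-r|/(1+r)$.

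If $\sigma$ is smooth, positive, integrable and log-concave, then it decays exponentially and $r\sigma$ has a unique peak, which we place at $1$. The function $\log a^2$ has derivative zero there, and its second derivative is at most $-2/(1+r)^2$. So (S) holds.

For the von Kármán spectrum, $\sigma\propto r^2(8+9r^2)^{-17/6}$ in our units, and
$$r\frac d{dr}\log a^2=\frac{(1-r)(15r^2+48r+16)}{(1+r)(8+9r^2)}.$$
So (S) holds after multiplication by any rapidly decaying cutoff with values in $[0,1]$ that equals $1$ near $r=1$.
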